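# SHORT PROOFS THAT EMBEDDED GENERALIZED NETWORKS ARE HARD TO EXTRACT

Claude

*Autonomous unpublished manuscript*

Brown, McBride and Wood showed that two problems are NP-complete: finding a largest set of generalized network (GN) rows in a linear program, and finding a largest embedded GN submatrix. Their proof uses a sequence of transformations from exact cover for the first problem, and Yannakakis's classification of hereditary matrix classes for the second. We prove both statements with one short reduction from vertex cover, which places an identity matrix beneath the incidence matrix of a graph. Independently, we give a short proof of the classification itself, for every fixed hereditary class that omits at least one 0–1 matrix.

*Key words:* Linear Programming, Generalized Networks, Computational Complexity, Vertex Cover, Hereditary Classes

## 1. Introduction

A matrix is a *generalized network* (GN) matrix if no column has more than two nonzero entries, and a *generalized upper bound* (GUB) matrix if no column has more than one. Specialized simplex methods benefit from large submatrices of these kinds. One therefore asks for a largest set of rows forming a GN matrix, or for a GN submatrix with the greatest number of rows plus columns. Only the positions of the nonzeros matter, so all matrices below have 0–1 entries.

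The identification of GUB rows was studied by Brown and Thomen [3], that of pure network rows by Brown and Wright [4], and that of more general submatrices by Bartholdi [1]. Brown, McBride and Wood [2] proved both GN problems NP-complete. For the row problem, they pad a restricted exact cover instance, pass to a minimum cover problem, and complement the variables. For the submatrix problem, they quote the classification of Yannakakis [17], whose proof is the subject of a separate eighteen-page paper.

Our proof needs only the NP-completeness of vertex cover. Its construction is the folklore device of adding a private third element to each edge, which turns vertex cover into hitting set for triples. The observation made here is that a single replacement step then disposes of both the added rows and the deleted columns, so the two GN problems need only one argument. For related hardness results on deleting stars from bipartite graphs, see Kumar et al. [12] and Hsieh et al. [9].

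Section 2 contains the entire proof for the two GN problems. Since [2] also states Yannakakis's classification as its Theorem 1, we prove that as well, treating unbounded rank in Section 3 and bounded rank in Section 4. The general plan is due to Lewis and Yannakakis [13, 17]: apply Ramsey's theorem, choose an extremal obstruction, and reduce from vertex cover. Lemma 1 is known (see [6, 14]), Lemma 2 is a standard replication argument, and no novelty is claimed for the method of Section 4. The economy in this part comes from dividing the classes according to whether they contain all GUB matrices, after which two reductions suffice.

## 2. Complexity

Let $H$ be an $m\times n$ matrix, and call its rows and columns *lines*. The decision problems of [2] are as follows.

$D(\mathrm{GN_R})$: Given $H$ and an integer $0<k<m$, do some $k$ or more rows of $H$ form a GN matrix?

$D(\mathrm{GN_{R,C}})$: Given $H$ and an integer $0<k<m+n$, does $H$ have a GN submatrix with at least $k$ lines?

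A *cover* of a graph is a set of vertices that meets every edge. The following problem is NP-complete [11], and remains so for graphs of maximum degree three [7].

$D(\mathrm{VC})$: Given a simple graph $G=(V,E)$ with $E\ne\emptyset$ and an integer $0<p<|V|$, does $G$ have a cover of size at most $p$?

**Theorem 1.** *$D(\mathrm{GN_R})$ and $D(\mathrm{GN_{R,C}})$ are NP-complete, even for matrices with exactly three 1s in each column and at most three in each row.*

**Proof.** Both problems are in NP, since a proposed solution is checked by counting. Given $(G,p)$, let $B$ be the vertex–edge incidence matrix of $G$, and put

$$H=\begin{bmatrix}B\\ I\end{bmatrix}.$$

Thus the column of an edge $e=uv$ has its 1s in the three rows $u$, $v$ and $e$. We show that the following are equivalent:

(a) $G$ has a cover of size at most $p$;

(b) deleting at most $p$ rows can make $H$ a GN matrix;

(c) deleting at most $p$ lines can make $H$ a GN matrix.

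Deleting the rows of a cover removes a 1 from every column, so (a) implies (b). Plainly (b) implies (c). Given (c), replace each deleted vertex row by its vertex, and each deleted edge row or column by an endpoint of that edge. This gives at most $p$ vertices. They meet every edge $e=uv$, because column $e$ and rows $u,v,e$ cannot all have survived. Hence (c) implies (a).

Now (b) is $D(\mathrm{GN_R})$ with $k=m-p$, and (c) is $D(\mathrm{GN_{R,C}})$ with $k=m+n-p$. If $G$ has maximum degree three, each row of $H$ has at most three 1s. □

This proves both Corollary 1 and Lemma 1 of [2].

## 3. Hereditary classes

A class $Q$ of matrices is *hereditary* if it is closed under permuting rows, permuting columns and deleting lines. Submatrices are taken up to permutation, and may have no rows or no columns. For fixed $Q$, consider the following problem.

$D(Q)$: Given $H$ and an integer $0<k<m+n$, does $H$ have a submatrix in $Q$ with at least $k$ lines?

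We call $m+n-k$, the permitted number of deletions, the *budget*.

**Theorem 2** (Yannakakis [17]). *Let $Q$ be a fixed hereditary class that omits at least one matrix. If the members of $Q$ have bounded rank, then $D(Q)$ is solvable in polynomial time. Otherwise $D(Q)$ is NP-hard, and it is NP-complete provided membership in $Q$ can be tested in polynomial time.*

The requirement that $Q$ omit a matrix is left unstated in [2]. It is necessary, since without it every answer would be yes; compare the statement in [10].

We first find a simple family inside $Q$. Let $I_n$ be the identity matrix of order $n$, and let $T_n$ have 1s on and above the diagonal and 0s below. Interchanging 0 and 1 in all members of $Q$ gives a hereditary class $\overline Q$, and $D(\overline Q)$ is equivalent to $D(Q)$. We use Ramsey's theorem [16]: if the pairs of a sufficiently large set are colored with a fixed number of colors, some subset of any prescribed size has all its pairs colored alike.

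**Lemma 1.** *If $Q$ is hereditary and has unbounded rank, then $Q$ or $\overline Q$ contains every $I_n$ or every $T_n$.*

**Proof.** For any $N$, some $M\in Q$ has $2^N$ distinct rows. Call them active. For $i=1,\dots,N$, choose a column $c_i$ that is not constant on the active rows, and let $b_i$ be a value it takes on at least half of them. Choose an active row $r_i$ where it takes the other value. Then keep active only the rows where it takes the value $b_i$.

The chosen rows are distinct, as are the chosen columns. In the submatrix they form, column $i$ has $1-b_i$ on the diagonal and $b_i$ below it. Keep at least half of the indices so that all $b_i$ agree, and color each pair $i<j$ by the entry in position $(r_i,c_j)$.

By Ramsey's theorem, for every $n$ the class $Q$ contains an $n\times n$ matrix with a constant $b$ below the diagonal, $1-b$ on it, and a constant $a$ above it. One pair $(a,b)$ occurs for infinitely many $n$, and hence for all $n$. Pass to $\overline Q$ if $b=1$. □

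Next we give vertex cover some slack.

**Lemma 2.** *Fix an integer $t\ge1$. An instance of $D(\mathrm{VC})$ can be transformed in polynomial time into an instance $(G,p)$ such that:*

(a) *if the original answer is yes, $G$ has a cover of size at most $p$;*

(b) *if it is no, $G-X$ contains the complete bipartite graph $K_{t^2,t^2}$ for every set $X$ of at most $p+t$ vertices.*

**Proof.** Let the original graph be $(V_0,E_0)$, with bound $p_0$. Replace each vertex by $N=t^2|V_0|+t+1$ copies, join all copies of adjacent vertices, and set $p=Np_0$. The copies of a cover form a cover, which gives (a).

For (b), let $C$ consist of the original vertices having fewer than $t^2$ copies outside $X$. Then

$$N|C|\le |X|+t^2|V_0|<N(p_0+1).$$

Thus $|C|\le p_0$, and some edge has neither endpoint in $C$. The surviving copies of its endpoints contain $K_{t^2,t^2}$. □

The first of our two reductions extends the proof of Theorem 1.

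**Lemma 3.** *If a hereditary class $Q$ contains every GUB matrix but omits some matrix, then $D(Q)$ is NP-hard.*

**Proof.** Call a matrix *$d$-angular* if it can be permuted into the form

$$\begin{bmatrix}L_1&\cdots&L_q\\ A_1&&0\\ &\ddots&\\ 0&&A_q\end{bmatrix},$$

where each $L_i$ has at most one nonzero row and each $A_i$ has at most $d$ rows. The rows of the top band are the *linking rows*. Every matrix is $d$-angular for some $d$, and the 0-angular matrices are GUB. So there is a least $d$ for which some $d$-angular matrix $F$ is outside $Q$, and $d\ge1$. Fix $t$ at least as large as the numbers of rows, columns and blocks of $F$.

Take $(G,p)$ from Lemma 2. Give $H$ one row for each vertex. For each edge $uv$, add $d-1$ new rows and $t2^{d+1}$ new columns. On rows $u$, $v$ and the $d-1$ new rows, these columns list every 0–1 vector $t$ times; elsewhere they are zero. The budget is $p$.

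In case (a), delete the rows of a cover of size at most $p$. With the surviving vertex rows as linking rows, the remainder is $(d-1)$-angular, so it belongs to $Q$.

In case (b), delete any $p$ or fewer lines. Replace each by its vertex, or by an endpoint of its edge, to obtain a set $X$ with $|X|\le p$. Then $G-X$ contains $t$ vertex-disjoint stars with $t$ edges each. All lines belonging to the vertices and edges of these stars survive. They form a $d$-angular matrix: the centers give the linking rows, and the block of an edge uses its leaf row and its $d-1$ new rows.

This matrix contains $F$. Assign the linking rows of $F$ to distinct centers. Assign its blocks to distinct star edges, placing block $i$ at the center assigned to the nonzero row of $L_i$, or at any center if $L_i=0$. Each edge has enough rows for its $A_i$, and supplies every required column $t$ times. Hence the remainder is outside $Q$. □

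The second reduction spends one extra deletion per edge, as does Poljak's double subdivision of edges [15].

**Lemma 4.** *If a hereditary class $Q$ contains every $I_n$ or every $T_n$, but omits some GUB matrix, then $D(Q)$ is NP-hard.*

**Proof.** Let $S_t$ be $I_t$ with each column repeated $t$ times. Any GUB matrix is a submatrix of $S_t$ for large $t$, so $S_t\notin Q$ for all large $t$.

If $Q$ contains every $I_n$, let $\varepsilon=0$ and let $P_d$ be a single row of $d$ 1s. Otherwise, let $\varepsilon=1$ and $P_d=I_d$. With $J$ denoting a block of 1s, define

$$M\oplus M'=\begin{bmatrix}M&\varepsilon J\\0&M'\end{bmatrix}.$$

This operation is associative, and a sum of submatrices is a submatrix of the sum. Write $M^{\oplus r}$ for the sum of $r$ copies of $M$, and call $M$ *safe* if $M^{\oplus r}\in Q$ for every $r$.

The matrix $P_1$ is safe, since $P_1^{\oplus r}$ is $I_r$ when $\varepsilon=0$ and $T_r$ when $\varepsilon=1$. Some $P_d$ is unsafe, since $P_d^{\oplus d}=S_d$ when $\varepsilon=0$, and $Q$ omits some $I_d$ when $\varepsilon=1$. Let $d\ge2$ be least with $P_d$ unsafe. Fix $t\ge3$ such that

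$$P_d^{\oplus t}\notin Q\qquad\text{and}\qquad S_t\notin Q.$$

Take $(G,p)$ from Lemma 2, with $G=(V,E)$ and $q=|E|$. To form $H$, start with $P_d^{\oplus q}$, with one summand for each edge, and append a zero row for each vertex. In the summand of each edge $uv$, mark two columns. Put a 1 in row $u$ of the first and in row $v$ of the second. The budget is $p+q$.

In case (a), delete the rows of a cover of size at most $p$. Each summand now has at most one column with a 1 in a surviving vertex row. Delete that column, or any column of the summand if there is none. The surviving vertex rows are then zero.

Observe that any matrix $M$ with a zero row appended is a submatrix of $M\oplus P_{d-1}$. Each summand has become $P_{d-1}$, possibly with an extra zero row, and so is a submatrix of $P_{d-1}^{\oplus2}$. The whole remainder is therefore a submatrix of $P_{d-1}^{\oplus(2q+|V|)}$, which belongs to $Q$.

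In case (b), suppose that at most $p+q$ deletions leave a member of $Q$. Fewer than $t$ summands are intact, since $P_d^{\oplus t}\notin Q$. Let $X$ consist of the vertices whose rows were deleted, together with one endpoint of each edge whose summand lost at least two lines. Counting one deletion in each damaged summand and a further deletion for each vertex of $X$ gives

$$(q-t)+|X|\le p+q.$$

Thus $|X|\le p+t$, and $G-X$ contains $K_{s,s}$ with $s=t^2$.

Each of the $s^2$ edges of this subgraph has lost at most one line, and so retains a marked column. Assign one such column to the endpoint in whose row it has a 1. None of the $2s$ vertices receives more than $s$ columns. If fewer than $t$ of them received $t$ or more, the total would be less than $ts+2st\le s^2$, which is impossible. So $t$ surviving vertex rows receive at least $t$ columns each. A marked column has only one 1 among the vertex rows, so the remainder contains $S_t$, a contradiction. □

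**Proof of Theorem 2 for unbounded rank.** By Lemma 1 we may assume that $Q$ contains every $I_n$ or every $T_n$. Then Lemma 3 or Lemma 4 applies. A polynomial membership test puts $D(Q)$ in NP. □

## 4. An algorithm for bounded rank

Group the rows of a matrix $M$ into classes of identical rows, and do the same for its columns. For $c\ge1$, obtain $M^{(c)}$ by cutting each class of more than $c$ lines down to $c$ lines. Distinct lines remain distinct under this operation. We use Dickson's lemma [5]: every subset of $\mathbb N^r$ has finitely many coordinatewise minimal elements.

**Lemma 5.** *If $Q$ is hereditary and has bounded rank, there is a $c\ge1$ such that, for every $M$, we have $M\in Q$ if and only if $M^{(c)}\in Q$. Moreover, the set $\mathcal L=\{M^{(c)}:M\in Q\}$ is finite.*

**Proof.** Suppose the ranks are at most $\rho$. A row is determined by its entries in a column basis, so a member of $Q$ has at most $2^\rho$ distinct rows, and likewise at most $2^\rho$ distinct columns. Hence $\mathcal L$ is finite for every $c$.

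Call $M^{(1)}$ the *core* of $M$; it is also the core of $M^{(c)}$. If the core is outside $Q$, so are both matrices. For each of the finitely many cores $Z\in Q$, let $Z(x)$ be obtained by repeating its lines according to a vector $x$ of positive multiplicities. The set $\{x:Z(x)\notin Q\}$ is closed upward and has finitely many minimal elements. Choose $c\ge1$ to bound all their coordinates, for all $Z$. Capping the coordinates of $x$ at $c$ does not change whether $x$ dominates one of these minimal elements. □

For fixed $Q$, the number $c$ and the finite list $\mathcal L$ are constants of the following algorithm.

**Algorithm BR**

*Input:* A matrix $H=\{h_{ij}\}$.

*Output:* A submatrix of $H$ in $Q$ with the most lines, if one exists.

*Step 0.* For each choice of rows and columns of $H$ forming a matrix $S\in\mathcal L$, carry out Steps 1 and 2.

*Step 1.* Call a row $i$ outside $S$ a *candidate* if, on the columns of $S$, it equals a row $i'$ that occurs $c$ times in $S$. Define candidate columns $j$, copying columns $j'$, in the same way. Say that $i$ and $j$ *conflict* if $h_{ij}\ne h_{i'j'}$.

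*Step 2.* Add to $S$ a largest conflict-free set of candidates, and record the resulting submatrix.

*Step 3.* Return a recorded submatrix with the most lines, or report that there is none.

**Proof of Theorem 2 for bounded rank.** Step 0 makes polynomially many choices, since $\mathcal L$ is finite. Step 2 asks for a maximum independent set in a bipartite graph. By König's theorem this is obtained from a maximum matching, which can be found in polynomial time [8].

A recorded matrix $M$ arises from $S$ by repeating lines that already occur $c$ times. Thus $M^{(c)}=S$, and $M\in Q$ by Lemma 5.

Conversely, let $M\in Q$ be a submatrix of $H$. At some point Step 0 chooses $S=M^{(c)}$ within $M$. The other lines of $M$ are then conflict-free candidates, so the matrix recorded has at least as many lines as $M$. □

## 5. Conclusion

For the matrix of Theorem 1, the least number of deletions needed to reach GN form equals the vertex cover number of the graph, whether or not columns may be deleted. This one identity gives both NP-completeness results of [2]. The general classification is not needed for them, but it too has a short proof, in which the GN reduction reappears as the model for every nontrivial hereditary class containing the GUB matrices.

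## References

[1] J. Bartholdi, "A good submatrix is hard to find", *Operations Research Letters* 1 (1982) 190–193.

[2] G. Brown, R. McBride and R.K. Wood, "Extracting embedded generalized networks from linear programming problems", *Mathematical Programming* 32 (1985) 11–31.

[3] G. Brown and D. Thomen, "Automatic identification of generalized upper bounds in large-scale optimization models", *Management Science* 26 (1980) 1166–1184.

[4] G. Brown and W. Wright, "Automatic identification of embedded network rows in large-scale optimization models", *Mathematical Programming* 29 (1984) 41–56.

[5] L. Dickson, "Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors", *American Journal of Mathematics* 35 (1913) 413–422.

[6] G. Ding, B. Oporowski, J. Oxley and D. Vertigan, "Unavoidable minors of large 3-connected binary matroids", *Journal of Combinatorial Theory, Series B* 66 (1996) 334–360.

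[7] M. Garey, D. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems", *Theoretical Computer Science* 1 (1976) 237–267.

[8] J. Hopcroft and R. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs", *SIAM Journal on Computing* 2 (1973) 225–231.

[9] S.-Y. Hsieh, H.-O. Le, V.B. Le and S.-L. Peng, "On the $d$-claw vertex deletion problem", arXiv:2203.06766 (2022).

[10] L. Jaffke, L. Morelle, I. Sau and D. Thilikos, "Dynamic programming on bipartite tree decompositions", arXiv:2309.07754 (2023).

[11] R. Karp, "Reducibility among combinatorial problems", in: R. Miller and J. Thatcher, eds., *Complexity of computer computations* (Plenum Press, New York, 1972) pp. 85–103.

[12] M. Kumar, S. Mishra, N. Safina Devi and S. Saurabh, "Approximation algorithms for node deletion problems on bipartite graphs with finite forbidden subgraph characterization", *Theoretical Computer Science* 526 (2014) 90–96.

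[13] J. Lewis and M. Yannakakis, "The node-deletion problem for hereditary properties is NP-complete", *Journal of Computer and System Sciences* 20 (1980) 219–230.

[14] V. Lozin, "Graph parameters, Ramsey theory and the speed of hereditary properties", arXiv:1608.07727 (2016).

[15] S. Poljak, "A note on stable sets and colorings of graphs", *Commentationes Mathematicae Universitatis Carolinae* 15 (1974) 307–309.

[16] F. Ramsey, "On a problem of formal logic", *Proceedings of the London Mathematical Society* 30 (1930) 264–286.

[17] M. Yannakakis, "Node-deletion problems on bipartite graphs", *SIAM Journal on Computing* 10 (1981) 310–327.
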